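# Matrix Completion without Incoherence from Quantum Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering an unknown $m\times n$ matrix, $m\le n$, whose entries can be queried in superposition. Classical methods that observe a few columns and fit the others rely on incoherence, and without such an assumption $\Omega(mn)$ entries are necessary even at rank one. We show that quantum queries make the assumption unnecessary. For every matrix, our algorithm writes down a rank-$r$ approximation whose squared Frobenius error is within a factor $1+\epsilon$ of the optimum, using $\tilde O(nr/\sqrt\epsilon+r^2/\epsilon^4)$ queries. It needs no noise model, spectral gap, condition number bound or preprocessing. We also prove a lower bound of $\Omega(\min\{mn,\,nr/\sqrt\epsilon\})$. Together, these results determine the quantum query complexity of low-rank approximation up to logarithmic factors whenever $\epsilon$ is fixed or $n\ge r/\epsilon^{3.5}$. For square matrices, the best previous bound known to us grows as $n^{3/2}$.

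## 1 Introduction

A matrix of low rank has far fewer parameters than entries, and matrix completion seeks to recover it from a number of observations close to the number of parameters. Throughout, $M\in\mathbb R^{m\times n}$ is the unknown matrix, $1\le r\le m\le n$, and $M_r$ is a best rank-$r$ approximation of $M$. We want the factors of a matrix $\hat M$ of rank at most $r$ such that

$$\|M-\hat M\|_F^2\le(1+\epsilon)\|M-M_r\|_F^2. \tag{1}$$

When $\operatorname{rank}(M)\le r$, this means exact recovery.

Wan, Yi and Zhang (2018) study a simple scheme for this task: observe a few random columns completely, and fit every other column in their span from a few of its entries. For an incoherent matrix of rank $r$, it recovers $M$ from $O(rn\ln n)$ entries. With Gaussian noise and columns of comparable norms, they give an additive error bound of $\epsilon\|M\|_F^2$. The assumptions are there to ensure that columns and rows chosen blindly are informative. Classically, some assumption is unavoidable, because distinguishing the zero matrix from a matrix with one nonzero entry takes $\Omega(mn)$ queries, even adaptively.

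Quantum search finds that one entry with $O(\sqrt{mn})$ queries, which is no more than the cost of reading a row. This suggests a question: can the informative columns of an *arbitrary* matrix be located within the budget that the scheme already spends on reading them?

We show that they can. In our model, the learner adaptively applies the standard oracle $|i,j,z\rangle\mapsto|i,j,z\oplus M_{ij}\rangle$ and returns a classical answer. Such an oracle is available when the entries are computed by a circuit, as for kernel matrices. It does not describe passively collected data. Our algorithm has two stages:

1. Alternate between fitting the columns in the current span and selecting new columns by a quantum search over the *entries* of the residual. This gives a constant-factor approximation from $\tilde O(nr)$ queries.
2. Select $O(r/\epsilon)$ further columns and rows *without reading them*, solve a small regularized problem in their spans, and write out the solution by quantum mean estimation.

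The result satisfies (1) for every $M$ after $\tilde O(nr/\sqrt\epsilon+r^2/\epsilon^4)$ queries, and the first term is optimal in $n$, $r$ and $\epsilon$ simultaneously. For square matrices and fixed $r$ and $\epsilon$, the speedup over every classical algorithm is quadratic.

## 2 Related Work

We review three lines of work and identify the ideas that we borrow.

**Matrix Completion** An incoherent matrix of rank $r$ can be recovered from $\tilde O(rn)$ uniformly sampled entries (Candès and Recht, 2009; Recht, 2011; see Yan et al., 2026, for a recent sharpening). Xu et al. (2015) and Wan et al. (2018) obtain simpler algorithms by observing whole columns. Krishnamurthy and Singh (2013) use adaptivity to remove the incoherence of one singular space, but still need it for the other. We need it for neither.

**Low-Rank Matrix Approximation** Frieze et al. (2004) sample columns by their norms, and Deshpande et al. (2006) sample them by their residual norms. Drineas et al. (2008) fit columns from rows sampled by leverage scores. Cohen et al. (2015, 2017) find good samples by repeatedly halving the matrix, and Boutsidis et al. (2016) reduce the final optimization to a small sketched problem. We use all of these ideas. On a general matrix, these methods must read every entry to find their samples or sketches. For positive semidefinite matrices, the classical query complexity is $\tilde\Theta(nr/\epsilon)$ (Musco and Woodruff, 2017; Bakshi et al., 2020).

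**Quantum Algorithms** The algorithm of Kerenidis and Prakash (2017) assumes a data structure for norm sampling, and Tang (2019) shows that such a structure also permits fast classical algorithms. With an entry oracle alone, the closest result is due to Song, Woodruff and Zhang (2025). They achieve (1) at a cost whose leading term is $\tilde O(n^{3/2}r^{1/2}/\epsilon)$ for square matrices. Our query bound is linear in $n$, and up to logarithmic factors it is no larger than theirs whenever theirs is below $n^2$. Chen, Gilyén and de Wolf (2025) approximate the top $r$ eigenvectors in time $rn^{3/2+o(1)}$ under a spectral gap, and prove that $\tilde\Omega(n^{3/2})$ queries are necessary for $r=1$. Their hard instances correspond to $\epsilon\approx1/n$ in (1), so there is no conflict with our result.

Quantum versions of multiple sampling and of repeated halving appear in Hamoudi (2022) and Apers and Gribling (2023). Our quantum tools are the search algorithm of Dürr et al. (2006), which we combine with the random keys of Efraimidis and Spirakis (2006), and the mean estimator of Cornelissen et al. (2022). The saving in $n$ comes from never evaluating a column score inside the search. The saving in $\epsilon$ comes from leaving most of the selected columns unread.

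## 3 Main Results

We describe the algorithms first and then state their guarantees.

### 3.1 The Proposed Algorithms

For a matrix $X$, we write $X_{(i)}$ for a row, $X^{(j)}$ for a column, $X^{\mathcal J}$ for the columns indexed by $\mathcal J$, $X^+$ for the pseudoinverse, and $X_r$ for a best approximation of rank at most $r$. Let

$$\tau=\|M-M_r\|_F^2,\qquad \ell=\lceil\log_2(100n)\rceil,\qquad \gamma=\frac1{100\ell}.$$

Note that $ne^{-1/\gamma}\le\gamma$. The notation $\tilde O$ hides powers of $\ln(n/(\epsilon\delta))$, where $\delta\le1/3$ is the failure probability. The entries of $M$ come from a known finite set of reals, on which no bound depends. As usual in query complexity, computation between queries is free. In particular, if $L$ is known, a query to $M-L$ costs $O(1)$ queries to $M$.

For a distribution $p$, an *$(s,p)$-sampler* is a matrix with $s$ independent rows, each equal to $\mathbf e_i^T/\sqrt{sp_i}$ with probability $p_i$.

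The noiseless case needs only cross approximation (Bebendorf, 2000), with pivots found by Grover search. Below, $c$ is a large absolute constant.

> **Algorithm 1** Exact Completion
>
> 1. Set $L=0$. Repeat steps 2 and 3 for $\lceil\log_2(1/\delta)\rceil$ epochs. An epoch ends after $c\sqrt{rmn}$ search queries, and any unfinished search is restarted.
> 2. Search for a nonzero entry $E_{ij}$ of $E=M-L$.
> 3. Read the unread entries of row $i$ and column $j$, and add $E^{(j)}E_{(i)}/E_{ij}$ to $L$.
> 4. **Output** $L$.

The general case uses four subroutines. In each, $X$ is a matrix whose entries can be queried.

- **Select**$(X,d)$ draws independent standard exponential variables $\xi_{ij}$ and gives column $j$ the key $\max_iX_{ij}^2/\xi_{ij}$. It returns the indices of the $d$ nonzero columns with the largest keys, or of all nonzero columns if there are fewer.
- **Norm**$(X)$ returns a number in $[\|X\|_F^2,\,4\|X\|_F^2]$.
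- **Multiply**$(X,F)$ takes a known matrix $F$ of rank at most $2r$. It returns an explicit matrix $Z$ of rank at most $2r$ with $\|Z-XF\|_F\le\sqrt{\epsilon/r}\,\|X\|_F\|F\|_F$.
- **Fit**$(W)$ takes a subspace $W\subseteq\mathbb R^m$ with orthonormal basis $Q\in\mathbb R^{m\times k}$. It draws an $(8k/\gamma,p)$-sampler $S$ with $p_i=\|Q_{(i)}\|_2^2/k$, reads the sampled rows of $M$, and returns $Q(SQ)^+SM$. It returns $0$ if $k=0$.

The first stage works through a growing sequence of random column sets. This keeps the number of rounds independent of the singular values of $M$.

> **Algorithm 2** Coarse Approximation
>
> 1. Set $\mathcal J_\ell=[n]$. For $t=\ell,\dots,1$, form $\mathcal J_{t-1}$ by keeping each element of $\mathcal J_t$ independently with probability $1/2$.
> 2. Set $W_0=\{0\}$ and $d_0=114r/\gamma^2$.
> 3. For $t=1,\dots,\ell$, compute $L_t=\mathrm{Fit}(W_{t-1})$ and $\mathcal T_t=\mathrm{Select}((M-L_t)^{\mathcal J_t},d_0)$. Read the columns $M^{\mathcal T_t}$, and let $W_t$ be the span of these columns and $W_{t-1}$.
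> 4. **Output** a best rank-$r$ approximation $L$ of $\mathrm{Fit}(W_\ell)$.

The second stage looks for a correction of the form $A\Psi B^T$. The matrices $A$ and $B$ are accessed only through queries.

> **Algorithm 3** Refinement (for $0<\epsilon\le1/16$)
>
> 1. Obtain $L$ from Algorithm 2. Put $E=M-L$ and $\nu=\mathrm{Norm}(E)$. If $\nu=0$, output $L$. Otherwise set
> $$\lambda=\epsilon\nu/r,\qquad d=\lceil100r/\epsilon\rceil,\qquad s=17d,\qquad h=\lceil100\epsilon^{-2}\ln(2d)\rceil.$$
> 2. Choose $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ with orthonormal columns such that $L=UU^TLVV^T$.
> 3. Compute $\mathcal T=\mathrm{Select}(E,d)$. Let $A$ consist of the columns of $\sqrt{\nu/r}\,U$, followed by $c_jE^{(j)}$ for $j\in\mathcal T$, where $c_j^2=1+4\lambda/\mathrm{Norm}(E^{(j)})$. Define $B$ in the same way from $V$ and $E^T$. Let $\Psi_0$ have leading block $(r/\nu)U^TLV$ and zeros elsewhere, so that $L=A\Psi_0B^T$.
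> 4. Compute distributions $p_i\propto\mathrm{Norm}(A_{(i)})$ and $q_j\propto\mathrm{Norm}(B_{(j)})$.
> 5. Independently draw $h$ pairs consisting of an $(s,p)$-sampler $S$ and an $(s,q)$-sampler $S'$. Let $\tilde G$, $\tilde H$ and $\tilde K$ be the respective averages of
> $$(SA)^T(SA)+\lambda I,\qquad (S'B)^T(S'B)+\lambda I,\qquad (SA)^T(SES'^T)(S'B).$$
> 6. Let $\hat\Psi$ minimize $\|\tilde G^{1/2}\Psi\tilde H^{1/2}\|_F^2-2\langle\tilde K,\Psi\rangle$ subject to $\operatorname{rank}(\Psi_0+\Psi)\le r$.
> 7. Compute $Y=\mathrm{Multiply}(B,\hat\Psi^T\tilde G^{1/2})$ and $Z=\mathrm{Multiply}(A,\tilde G^{-1/2}Y^T)$.
> 8. **Output** $\hat M=(L+Z)_r$.

By completing the square, step 6 has the closed-form solution

$$\hat\Psi=\tilde G^{-1/2}\Big(\tilde G^{1/2}\Psi_0\tilde H^{1/2}+\tilde G^{-1/2}\tilde K\tilde H^{-1/2}\Big)_r\tilde H^{-1/2}-\Psi_0 .$$

If the failure of a subroutine leaves a step undefined, the algorithm outputs $0$.

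### 3.2 Theoretical Guarantees

We begin with the elementary case of exact rank.

**Theorem 1.** *If $\operatorname{rank}(M)\le r$, Algorithm 1 outputs $M$ with probability at least $1-\delta$. It makes at most $r(m+n-r)+O(\sqrt{rmn}\,\ln(1/\delta))$ queries.*

The first term is the number of degrees of freedom. For fixed $\delta$, the search adds only an $O(1/\sqrt r)$ fraction to it. Our main theorem removes every assumption on $M$.

**Theorem 2.** *For every $0<\epsilon\le1$, there is a quantum algorithm that, for every $M\in\mathbb R^{m\times n}$, outputs a matrix $\hat M$ of rank at most $r$ satisfying (1) with probability at least $1-\delta$. The number of queries is*

$$\tilde O\!\left(\frac{nr}{\sqrt\epsilon}+\frac{r^2}{\epsilon^4}\right).$$

The algorithm keeps the best of $O(\ln(1/\delta))$ runs of Algorithm 3, with $\epsilon$ divided by a constant. The proof also shows that Algorithm 2 alone achieves $\|M-L\|_F^2\le49\tau$ with probability at least $0.9$. It reads $\tilde O(r)$ whole columns and rows, an observation pattern of the kind used by Wan et al. (2018), and spends only $\tilde O(\sqrt{rmn})$ quantum queries on choosing them.

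The next theorem shows that the leading term cannot be improved.

**Theorem 3.** *Let $0<\epsilon\le1$. A quantum algorithm that, for every $M$, outputs a matrix of rank at most $r$ satisfying (1) with probability at least $2/3$ must make $\Omega(\min\{mn,\,nr/\sqrt\epsilon\})$ queries.*

Since one can always read the whole matrix, Theorems 2 and 3 give the following corollary.

**Corollary 1.** *If $n\ge r/\epsilon^{3.5}$, the quantum query complexity of (1) is $\tilde\Theta(\min\{mn,\,nr/\sqrt\epsilon\})$. For fixed $\epsilon$, it is $\tilde\Theta(nr)$ for all $r\le m\le n$.*

## 4 Analysis

This section derives the theorems from a sequence of lemmas. The lemmas are proved in the appendix, which also states the published results that we use (Lemmas 9–13).

### 4.1 Proof of Theorem 1

Each update replaces $E$ by a Schur complement padded with zeros, so it lowers $\operatorname{rank}(E)$ by one. Hence at most $r$ rows and $r$ columns are read, and they contain at most $r(m+n-r)$ entries.

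A matrix of rank $k$ has at least $k$ nonzero entries. By Lemma 9, the expected number of search queries needed to reach $E=0$, from the start of any epoch, is at most

$$\sum_{k=1}^rO\big(\sqrt{mn/k}\big)=O(\sqrt{rmn}).$$

For large $c$, Markov's inequality shows that each epoch reaches $E=0$ with conditional probability at least $1/2$. Once $E=0$, no further update occurs. ∎

### 4.2 Proof of Theorem 2

The first lemma gives the cost of the quantum subroutines.

**Lemma 1.** *Suppose that $X$ has $N$ entries and at most $n$ rows. Then Select$(X,d)$, Norm$(X)$ and Multiply$(X,F)$ can be implemented with $\tilde O(\sqrt{dN})$, $\tilde O(\sqrt N)$ and $\tilde O(nr/\sqrt\epsilon)$ queries, respectively. Moreover, $\|X\|_F^2$ can be estimated within a factor $1\pm\epsilon$ with $\tilde O(\sqrt{N/\epsilon})$ queries. Each procedure fails with probability at most $\delta$.*

Algorithm 3 makes $O(n)$ such calls. We run them with total failure probability at most $0.01$, and treat them as correct from now on. Every other probability below is conditional on the preceding steps.

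#### Step 1: the coarse approximation

We need one lemma each for fitting, selecting and halving.

**Lemma 2.** *Fix $W$ and $\mathcal J\subseteq[n]$, and let $P_W$ be the orthogonal projection onto $W$. With probability at least $1-2\gamma$,*

$$\|(M-\mathrm{Fit}(W))^{\mathcal J}\|_F^2\le2\|(I-P_W)M^{\mathcal J}\|_F^2 .$$

**Lemma 3.** *Fix $X$, put $w_j=\|X^{(j)}\|_2^2$, and fix an orthogonal projection $\Pi$ of rank at most $r$. Suppose that $\theta\ge0$ and $\eta>0$ satisfy $\sum_{j:w_j>0}\min\{1,w_j/\theta\}\le\eta d$, where $w_j/0=\infty$. With probability at least $1-2\eta$, there is a diagonal matrix $\Delta$ supported on $\mathcal T=\mathrm{Select}(X,d)$ such that*

$$\|X\Pi-X\Delta\Pi\|_F^2+\sum_{j\in\mathcal T}\frac{\theta w_j}{w_j+\theta}\,\Delta_{jj}^2\|\Pi_{(j)}\|_2^2\le\frac{2r\theta}{\eta}. \tag{2}$$

**Lemma 4.** *Let $X$ have rank at most $r$ and columns indexed by $\mathcal J$. There is a set $\mathcal B\subseteq\mathcal J$ with $|\mathcal B|\le16r/\gamma$ and the following property. If $\mathcal J'$ keeps each element of $\mathcal J$ independently with probability $1/2$, then with probability at least $1-\gamma$,*

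$$\|CX^{\mathcal J\setminus\mathcal B}\|_F\le2\|CX^{\mathcal J'}\|_F\quad\text{for every matrix }C.$$

Write $P_t=P_{W_t}$. We show by induction that

$$\|(I-P_t)M^{\mathcal J_t}\|_F\le2\sqrt\tau. \tag{3}$$

With probability at least $0.99$, the set $\mathcal J_0$ is empty, and then (3) holds for $t=0$. Apply Lemma 4 to each $(M_r)^{\mathcal J_t}$, and call the exceptional set $\mathcal B_t$. We fix the sets $\mathcal J_t$ and assume that all these events hold.

Suppose that (3) holds for $t-1$. The triangle inequality gives $\|(I-P_{t-1})(M_r)^{\mathcal J_{t-1}}\|_F\le3\sqrt\tau$. Lemma 4 and a second triangle inequality then give

$$\|(I-P_{t-1})M^{\mathcal J_t\setminus\mathcal B_t}\|_F\le7\sqrt\tau.$$

Let $R=(M-L_t)^{\mathcal J_t}$, with squared column norms $w_j$. By Lemma 2, $\sum_{j\notin\mathcal B_t}w_j\le98\tau$. For $\theta=\gamma\tau/r$, it follows that

$$\sum_{j:w_j>0}\min\{1,w_j/\theta\}\le\frac{16r}\gamma+\frac{98r}\gamma=\gamma d_0 .$$

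This also holds when $\tau=0$, because $w_j$ then vanishes outside $\mathcal B_t$.

Apply Lemma 3 to $R$ with $\eta=\gamma$, where $\Pi$ is chosen so that $M^{\mathcal J_t}\Pi=(M^{\mathcal J_t})_r$. The columns of $(L_t^{\mathcal J_t}+R\Delta)\Pi$ lie in $W_t$, and the squared distance from this matrix to $M^{\mathcal J_t}$ is

$$\|M^{\mathcal J_t}(I-\Pi)\|_F^2+\|R\Pi-R\Delta\Pi\|_F^2\le\tau+2\tau .$$

This proves (3) for $t$.

By (3) and Lemma 2, the matrix $L'=\mathrm{Fit}(W_\ell)$ satisfies $\|M-L'\|_F^2\le8\tau$. Since $\|L'-L\|_F\le\|L'-M_r\|_F$, we obtain

$$\|M-L\|_F\le2\|M-L'\|_F+\sqrt\tau\le7\sqrt\tau .$$

The failure probability of this step is at most $0.01+5\ell\gamma+2\gamma\le0.08$. When it succeeds,

$$\tau\le\|E\|_F^2\le\nu\le196\tau. \tag{4}$$

If $\nu=0$, then $L=M$ and we are done. Assume from now on that $\nu>0$.

#### Step 2: the small problem

Each selected column satisfies $\|c_jE^{(j)}\|_2^2\le\|E^{(j)}\|_2^2+4\lambda$, and the same holds for the selected rows. Therefore

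$$\|A\|_F^2,\ \|B\|_F^2\le2\nu+4d\lambda\le406\nu. \tag{5}$$

Define

$$G=A^TA+\lambda I,\qquad H=B^TB+\lambda I,\qquad K=A^TEB,$$

$$X_\Psi=L+A\Psi B^T,\qquad \operatorname{pen}(\Psi)=\lambda\|G^{1/2}\Psi\|_F^2+\lambda\|\Psi B^T\|_F^2 .$$

Since $\|G^{1/2}\Psi H^{1/2}\|_F^2=\|A\Psi B^T\|_F^2+\operatorname{pen}(\Psi)$, we have

$$f(\Psi):=\|M-X_\Psi\|_F^2+\operatorname{pen}(\Psi)=\|E\|_F^2-2\langle K,\Psi\rangle+\|G^{1/2}\Psi H^{1/2}\|_F^2. \tag{6}$$

Call $\Psi$ *feasible* if $\operatorname{rank}(\Psi_0+\Psi)\le r$. In that case $X_\Psi=A(\Psi_0+\Psi)B^T$ has rank at most $r$. The penalty keeps the coefficients small, which is what will make Multiply accurate.

Write $e(X)=\|M-X\|_F^2-\tau$, so that $e(X)\ge0$ whenever $\operatorname{rank}(X)\le r$. The next lemma shows that, among such matrices, a perturbation of norm $\sqrt{\epsilon\tau}$ costs only $O(\epsilon\tau)$. The triangle inequality would give $O(\sqrt\epsilon\,\tau)$.

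**Lemma 5.** *If $X$ and $X'$ have rank at most $r$, then $e(X')\le4e(X)+4\|X'-X\|_F^2$.*

Two further lemmas show that $f$ has a good minimizer and that step 5 estimates $f$ accurately. Both assume (4).

**Lemma 6.** *With probability at least $0.96$, some feasible $\Psi_*$ satisfies $f(\Psi_*)\le\tau+O(\epsilon\nu)$.*

**Lemma 7.** *With probability at least $0.97$,*

$$(1-\epsilon)G\preceq\tilde G\preceq(1+\epsilon)G,\qquad(1-\epsilon)H\preceq\tilde H\preceq(1+\epsilon)H,$$

$$\|G^{-1/2}(\tilde K-K)H^{-1/2}\|_F\le\epsilon\sqrt\nu .$$

Let $\tilde f$ be the right side of (6) with $\tilde G,\tilde H,\tilde K$ in place of $G,H,K$. Then $\hat\Psi$ minimizes $\tilde f$ over the feasible matrices. For any $\Psi$, put $\psi=\|G^{1/2}\Psi H^{1/2}\|_F$. Because $A\Psi B^T=E-(M-X_\Psi)$, we have $\psi^2\le2\nu+2f(\Psi)$. Lemma 7 gives

$$|\tilde f(\Psi)-f(\Psi)|\le3\epsilon\psi^2+2\epsilon\sqrt\nu\,\psi\le4\epsilon\psi^2+\epsilon\nu\le8\epsilon f(\Psi)+9\epsilon\nu .$$

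Hence $(1-8\epsilon)f(\hat\Psi)\le(1+8\epsilon)f(\Psi_*)+18\epsilon\nu$. As $\epsilon\le1/16$ and $\tau\le\nu$, Lemma 6 yields

$$e(X_{\hat\Psi})+\operatorname{pen}(\hat\Psi)=f(\hat\Psi)-\tau=O(\epsilon\nu).$$

Both terms on the left are nonnegative, and $\epsilon\nu=r\lambda$. Thus

$$e(X_{\hat\Psi})=O(\epsilon\nu),\qquad\|G^{1/2}\hat\Psi\|_F^2=O(r),\qquad\|\hat\Psi B^T\|_F^2=O(r). \tag{7}$$

#### Step 3: writing out the solution

We have $\operatorname{rank}(\hat\Psi)\le2r$ and $\operatorname{rank}(Y)\le2r$, so both calls to Multiply are valid. By (5), (7) and $\tilde G\preceq2G$,

$$Y=B\hat\Psi^T\tilde G^{1/2}+N_1,\qquad\|N_1\|_F=O(\sqrt{\epsilon\nu}).$$

Let $F=\tilde G^{-1/2}Y^T=\hat\Psi B^T+\tilde G^{-1/2}N_1^T$. Since $\tilde G\succeq\lambda I$, we get $\|F\|_F=O(\sqrt r)$, and therefore $\|Z-AF\|_F=O(\sqrt{\epsilon\nu})$. Since $A^TA\preceq2\tilde G$, we also get $\|AF-A\hat\Psi B^T\|_F\le\sqrt2\|N_1\|_F$. Together,

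$$\|L+Z-X_{\hat\Psi}\|_F=O(\sqrt{\epsilon\nu}).$$

The matrix $\hat M=(L+Z)_r$ is at least as close to $L+Z$ as $X_{\hat\Psi}$ is, so $\|\hat M-X_{\hat\Psi}\|_F=O(\sqrt{\epsilon\nu})$. Lemma 5, (7) and (4) now give $e(\hat M)=O(\epsilon\tau)$. The total failure probability is at most $0.01+0.08+0.04+0.03=0.16$.

#### Step 4: queries and confidence

In Algorithm 2, $\dim W_t\le\ell d_0=\tilde O(r)$, so $\tilde O(r)$ rows and columns are read. In step 3 of Algorithm 3, Norm is applied to at most $\min\{d,n\}\le\sqrt{dn}$ columns and at most $\sqrt{dm}$ rows. Lemma 1 gives the following costs.

| Part | Queries |
|---|---|
| Algorithm 2 | $\tilde O(nr+\sqrt{rmn})$ |
| Computing $\nu$, and step 3 | $\tilde O(\sqrt{dmn})$ |
| Step 4 | $\tilde O(n\sqrt d)$ |
| Step 5 | $O(h(sd+s^2))=\tilde O(r^2/\epsilon^4)$ |
| Step 7 | $\tilde O(nr/\sqrt\epsilon)$ |

Their sum is $\tilde O(nr/\sqrt\epsilon+r^2/\epsilon^4)$.

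Finally, run Algorithm 3 independently $O(\ln(1/\delta))$ times. Use Lemma 1 to estimate each $\|M-\hat M\|_F^2$ within a factor $1\pm\epsilon$, at a cost of $\tilde O(\sqrt{mn/\epsilon})$, and keep the output with the smallest estimate. With probability at least $1-\delta$, its squared error is at most $(1+O(\epsilon))\tau$. Dividing $\epsilon$ by an absolute constant gives (1). ∎

### 4.3 Proof of Theorem 3

We reduce from the computation of many parities.

**Lemma 8.** *Split $x\in\{\pm1\}^{Nb}$ into $N$ blocks of length $b$, and let $z\in\{\pm1\}^N$ list the products of the blocks. Suppose that, for every $x$, a quantum algorithm outputs with probability at least $2/3$ a vector that differs from $z$ in at most $N/64$ places. Then it makes more than $Nb/128$ queries to $x$.*

First let $M$ have arbitrary signs in its first $r$ rows and zeros elsewhere. Then (1) forces $\hat M=M$, and Lemma 8 with blocks of length one gives a lower bound of $\Omega(nr)$.

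Now put $b=\lfloor\min\{m/r,\,1/(12\sqrt\epsilon)\}\rfloor$. If $b\le1$, the bound $\Omega(nr)$ already proves the theorem. Assume that $b\ge2$, so that $r\le n/2$.

Choose $r$ disjoint groups of $b$ rows. Let the columns of $U\in\mathbb R^{m\times r}$ be their normalized indicator vectors, and let $P=UU^T$. Let $X\in\mathbb R^{m\times(n-r)}$ have arbitrary signs on these $rb$ rows and zeros elsewhere. Each group and each column of $X$ define a block, so there are $N=r(n-r)$ blocks. Set

$$w=\|X\|_F^2=Nb,\qquad\beta=8\sqrt w/\epsilon,\qquad M=[\beta U,\ X].$$

A query to $M$ costs $O(1)$ queries to the signs, and $\tau\le\|(I-P)X\|_F^2\le w$.

Suppose that $\hat M$ has rank at most $r$ and satisfies (1). Let $\hat X$ be its last $n-r$ columns, and let $\hat P$ project onto an $r$-dimensional space containing its columns. From $\|M-\hat M\|_F^2\le2w$ we get

$$\|\hat X\|_F\le(1+\sqrt2)\sqrt w,\qquad\|(I-P)\hat P\|_F=\|(I-\hat P)U\|_F\le\sqrt{2w}/\beta .$$

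The equality holds because both squared norms equal $r-\operatorname{tr}(P\hat P)$. As $\hat X=\hat P\hat X$, it follows that $\|(I-P)\hat X\|_F\le4w/\beta$. Using $\|X-\hat X\|_F^2\le(1+\epsilon)\|(I-P)X\|_F^2$, we obtain

$$\|P(X-\hat X)\|_F^2=\|X-\hat X\|_F^2-\|(I-P)(X-\hat X)\|_F^2\le\epsilon w+2\sqrt w\cdot\frac{4w}\beta=2\epsilon w .$$

The left side is $1/b$ times the sum of the squared differences between the block sums of $X$ and $\hat X$. Thus at most $2\epsilon b^2N\le N/72$ of these differences have magnitude one or more. In every other block, rounding to the nearest integer congruent to $b$ modulo 2 recovers the sum of the signs, and hence their product. Lemma 8 gives a lower bound of $\Omega(Nb)=\Omega(\min\{mn,\,nr/\sqrt\epsilon\})$. ∎

## 5 Conclusion

With quantum queries, a few columns and rows that approximate an arbitrary matrix can be found for no more than the cost of reading them. This yields a relative-error guarantee for every matrix from $\tilde O(nr/\sqrt\epsilon+r^2/\epsilon^4)$ queries, and the leading term is optimal. Our results concern query complexity, and we have not analyzed gate counts or rounding errors. The exact dependence on $\epsilon$ when $n<r/\epsilon^{3.5}$ remains open.

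## Appendix A. Supplementary Analysis

We collect the external results and then prove Lemmas 1–8.

### A.1 Supporting Theorems

**Lemma 9** (Boyer et al., 1998). *If $k\ge1$ of $N$ items are marked, a marked item can be found with an expected $O(\sqrt{N/k})$ quantum queries, without knowledge of $k$. The algorithm never returns an unmarked item.*

**Lemma 10** (Dürr et al., 2006, finding extreme values of different types). *Suppose that each of $N$ items has a value and a type, both accessible by queries. Define the value of a type as the largest value of its items. With bounded error, $O(\sqrt{dN})$ quantum queries find $d$ types of largest value, or all types if there are fewer, together with an item attaining the value of each.*

Repeating this search $O(\ln(1/\delta))$ times and keeping the best types found reduces the error probability to $\delta$.

**Lemma 11** (Cornelissen et al., 2022). *Let $\zeta$ be a random vector in $\mathbb R^k$ on a finite probability space, with covariance $\Sigma$. Suppose that we can apply a unitary preparing $\sum_\omega\sqrt{\Pr(\omega)}\,|\omega\rangle$, its inverse, and an oracle that writes down $\zeta(\omega)$. For $T\ge\log(k/\delta)$, there is an estimator $\hat\mu$ using $T\operatorname{polylog}(Tk/\delta)$ calls such that, with probability at least $1-\delta$,*

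$$\|\hat\mu-\mathbb E\zeta\|_\infty\le\sqrt{\operatorname{tr}\Sigma}\,\log(k/\delta)/T .$$

In particular, for $0<\eta\le1$, Euclidean error $\eta\,(\mathbb E\|\zeta\|_2^2)^{1/2}$ costs $\tilde O(\sqrt k/\eta)$ calls.

**Lemma 12** (Tropp, 2012). *Let $X$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$, with $\mathbb EX=\mu I$. For $0<\rho<1$,*

$$\Pr[\lambda_{\min}(X)\le(1-\rho)\mu]\le ke^{-\rho^2\mu/(2R)},\qquad\Pr[\lambda_{\max}(X)\ge(1+\rho)\mu]\le ke^{-\rho^2\mu/(3R)}.$$

**Lemma 13** (Cohen et al., 2015, coherence-reducing reweighting). *Let finitely many vectors $x_j$ lie in a space of dimension $r$, and let $\alpha>0$. There are weights $u_j\in[0,1]$, at most $r/\alpha$ of which differ from $1$, such that $\Sigma=\sum_ju_j^2x_jx_j^T$ satisfies $u_j^2x_j^T\Sigma^+x_j\le\alpha$ for every $j$.*

We also use an elementary variance bound. Let $S$ be an $(s,p)$-sampler, where $p_i>0$ for every nonzero row of $Y$. Then $Y^TS^TSX$ is an average of $s$ independent terms with mean $Y^TX$, so

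$$\mathbb E\|Y^TS^TSX-Y^TX\|_F^2\le\frac1s\sum_{i:p_i>0}\frac{\|Y_{(i)}\|_2^2\|X_{(i)}\|_2^2}{p_i}. \tag{8}$$

### A.2 Proof of Lemma 1

*Select.* Draw the $\xi_{ij}$ in advance. Apply Lemma 10 to the entries, with value $X_{ij}^2/\xi_{ij}$ and type $j$, and discard the types of value zero.

*Norm.* The largest of all these values is distributed as $\|X\|_F^2/\xi$, where $\xi$ is standard exponential. Lemma 10 finds it with $\tilde O(\sqrt N)$ queries. Both $\Pr[\xi<1/4]$ and $\Pr[\xi>1]$ are below $0.4$. Hence the median of $O(\ln(1/\delta))$ independent copies lies in $[\|X\|_F^2,4\|X\|_F^2]$ with the required probability.

*Multiply.* Assume that $F\ne0$, and write $F=F'Q^T$, where $Q$ has at most $2r$ orthonormal columns. For a row $x$ of $X$, let $\zeta=x_jF'_{(j)}/\pi_j$, where $j$ is drawn with probability $\pi_j=\|F'_{(j)}\|_2^2/\|F\|_F^2$. Then

$$\mathbb E\zeta=xF',\qquad\mathbb E\|\zeta\|_2^2\le\|x\|_2^2\|F\|_F^2 .$$

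The distribution $\pi$ is known, and evaluating $\zeta$ costs $O(1)$ queries. Apply Lemma 11 with $\eta=\sqrt{\epsilon/r}$ and failure probability $\delta/n$ to each row. This costs $\tilde O(r/\sqrt\epsilon)$ queries per row. Stacking the estimates and multiplying by $Q^T$ gives $Z$.

*Accurate estimation.* If $N\le\lceil1/\epsilon\rceil$, read $X$. Otherwise use Lemma 10, with all types distinct, to find the $\lceil1/\epsilon\rceil$ largest squared entries. Every other squared entry is at most $\epsilon\|X\|_F^2$. Pick a uniformly random entry, and let $\zeta$ be $N$ times its square if it was not among those found, and zero otherwise. Then $\mathbb E\zeta$ is the unknown part of $\|X\|_F^2$, and $\mathbb E\zeta^2\le N\epsilon\|X\|_F^4$. Apply Lemma 11 with $k=1$ and $\eta=\sqrt{\epsilon/N}$. ∎

### A.3 Proof of Lemma 2

The case $k=0$ is trivial. Otherwise, Lemma 12 shows that $Q^TS^TSQ\succeq I/2$ except with probability $ke^{-1/\gamma}\le\gamma$. Put $R=(I-P_W)M^{\mathcal J}$. On this event,

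$$\|(M-\mathrm{Fit}(W))^{\mathcal J}\|_F^2=\|R\|_F^2+\|(Q^TS^TSQ)^{-1}Q^TS^TSR\|_F^2\le\|R\|_F^2+4\|Q^TS^TSR\|_F^2 .$$

Since $Q^TR=0$, (8) bounds the expectation of the last term by $\gamma\|R\|_F^2/2$. Markov's inequality finishes the proof. ∎

### A.4 Proof of Lemma 3

We may assume that $\eta<1/2$. If $\theta=0$, every nonzero column is selected, and we let $\Delta$ be the indicator of $\mathcal T$.

Let $\theta>0$, and let $\mathcal T'$ be the set of columns whose key exceeds $\theta$. Columns belong to $\mathcal T'$ independently, with probabilities $\pi_j=1-e^{-w_j/\theta}$, and

$$\frac{w_j}{w_j+\theta}\le\pi_j\le\min\{1,w_j/\theta\}.$$

Thus $\mathbb E|\mathcal T'|\le\eta d$. With probability at least $1-\eta$ we have $|\mathcal T'|\le d$, and then $\mathcal T'\subseteq\mathcal T$.

Set $\Delta_{jj}=1/\pi_j$ for $j\in\mathcal T'$, and $\Delta_{jj}=0$ otherwise. By independence,

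$$\mathbb E\|X\Pi-X\Delta\Pi\|_F^2=\sum_{j:w_j>0}\Big(\frac1{\pi_j}-1\Big)w_j\|\Pi_{(j)}\|_2^2\le\theta\|\Pi\|_F^2\le r\theta .$$

For $w_j>0$ we have $\mathbb E\Delta_{jj}^2=1/\pi_j\le(w_j+\theta)/w_j$. So the second term of (2), even when summed over all $j$, also has expectation at most $r\theta$. By Markov's inequality, (2) fails with probability at most $\eta$. ∎

### A.5 Proof of Lemma 4

Apply Lemma 13 to the columns $x_j$ of $X$ with $\alpha=\gamma/16$, and let $\mathcal B=\{j:u_j\ne1\}$. On the range of $\Sigma$, the matrix

$$\sum_{j\in\mathcal J'}u_j^2\,\Sigma^{-1/2}x_jx_j^T\Sigma^{-1/2}$$

has mean $I/2$ and independent summands of norm at most $\alpha$. By Lemma 12, it dominates $I/4$ except with probability $re^{-1/\gamma}\le\gamma$. In that case,

$$\sum_{j\in\mathcal J\setminus\mathcal B}x_jx_j^T\preceq\Sigma\preceq4\sum_{j\in\mathcal J'}x_jx_j^T .$$

Multiply by $C$ and $C^T$ and take traces. ∎

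### A.6 Proof of Lemma 5

Let $P$ project onto the column space of $X$. Then $e(X)=\|PM-X\|_F^2+e(PM)$, and $e(PM)\ge0$. The reflected matrix $X''=(2P-I)X'$ has rank at most $r$, so $e(X'')\ge0$. By the parallelogram law,

$$\begin{aligned}e(X')&\le e(X')+e(X'')\\&=2\|PM-PX'\|_F^2+2e(PM)+2\|(I-P)X'\|_F^2\\&\le4\|PM-X\|_F^2+4\|P(X'-X)\|_F^2+2e(PM)+2\|(I-P)(X'-X)\|_F^2\\&\le4e(X)+4\|X'-X\|_F^2 .\end{aligned}$$

∎

### A.7 Proof of Lemma 6

Put $D=M_r-L$ and $P=UU^T$. By (4), $\|D\|_F\le2\sqrt\nu$. Write $M_r=M\Pi$, where $\Pi$ is an orthogonal projection of rank at most $r$. Since $(I-P)L=0$,

$$(I-P)D=E\Pi-UU^TE\Pi .$$

Apply Lemma 3 to $E$ with $\theta=\lambda$ and $\eta=0.01$. Its hypothesis holds because $\|E\|_F^2/\lambda\le r/\epsilon\le\eta d$. Let $\Gamma$ have first block $-\sqrt{r/\nu}\,U^TE\Pi$, followed by the rows $\Delta_{jj}\Pi_{(j)}/c_j$ for $j\in\mathcal T$. Then $(I-P)D-A\Gamma=E\Pi-E\Delta\Pi$. Moreover, $c_j^{-2}\le w_j/(w_j+\lambda)$, where $w_j=\|E^{(j)}\|_2^2$. Hence, with probability at least $0.98$,

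$$\|(I-P)D-A\Gamma\|_F^2+\lambda\|\Gamma\|_F^2\le200r\lambda+\epsilon\nu=201\epsilon\nu. \tag{9}$$

Define

$$\bar A=\begin{bmatrix}A\\\sqrt\lambda I\end{bmatrix},\qquad J=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad\Lambda_0=\sqrt{\frac r\nu}\begin{bmatrix}U^T\\0\end{bmatrix},\qquad\Lambda=\Lambda_0+\bar A^+J(I-P).$$

Here $J$ has as many rows as $\bar A$, and $\Lambda_0$ has one row for each column of $A$. Since $A\Lambda_0=P$, we have $\|\bar A\Lambda_0-JP\|_2=\sqrt\epsilon$. Since $\bar A\bar A^+$ is an orthogonal projection, $\|\bar A\Lambda\|_2\le3$.

The left side of (9) equals $\|J(I-P)D-\bar A\Gamma\|_F^2$, which is at least $\|(I-\bar A\bar A^+)J(I-P)D\|_F^2$. Therefore

$$\|(\bar A\Lambda-J)D\|_F\le\sqrt\epsilon\,\|D\|_F+\sqrt{201\epsilon\nu}=O(\sqrt{\epsilon\nu}).$$

Apply the same argument to the transposes. With probability at least $0.98$, it gives $\bar B$, $J'$ and $\Lambda'$ with $\|\bar B\Lambda'\|_2\le3$ and $\|(\bar B\Lambda'-J')D^T\|_F=O(\sqrt{\epsilon\nu})$.

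Set $\Psi_*=\Lambda D\Lambda'^T$. From $L=UU^TLVV^T$ we get $\Lambda L\Lambda'^T=\Psi_0$. Thus $\Psi_0+\Psi_*=\Lambda M_r\Lambda'^T$, and $\Psi_*$ is feasible. Next,

$$\bar A\Psi_*\bar B^T-JDJ'^T=(\bar A\Lambda-J)D(\bar B\Lambda')^T+JD(\bar B\Lambda'-J')^T .$$

The right side has squared Frobenius norm $O(\epsilon\nu)$. Computing the squared norm of the left side block by block gives

$$\|X_{\Psi_*}-M_r\|_F^2+\operatorname{pen}(\Psi_*)=O(\epsilon\nu).$$

Lemma 5 with $X=M_r$ now shows that $f(\Psi_*)-\tau=e(X_{\Psi_*})+\operatorname{pen}(\Psi_*)=O(\epsilon\nu)$. ∎

### A.8 Proof of Lemma 7

Let $\hat A=AG^{-1/2}$, so that $\|\hat A\|_2\le1$. The specification of Norm gives $p_i\ge\|A_{(i)}\|_2^2/(4\|A\|_F^2)$. By (5), for every $i$ with $p_i>0$,

$$\frac{\|\hat A_{(i)}\|_2^2}{p_i}\le\frac{4\|A\|_F^2}\lambda\le\frac{1624r}\epsilon\le s. \tag{10}$$

The matrix $G^{-1/2}\tilde GG^{-1/2}$ is the average of $hs$ independent matrices $\lambda G^{-1}+\hat A_{(i)}^T\hat A_{(i)}/p_i$. Each has mean $I$, norm at most $2s$, and dimension at most $2d$. By Lemma 12, the claim for $\tilde G$ fails with probability at most $4de^{-\epsilon^2h/6}\le0.01$. The same holds for $\tilde H$.

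By (8) and (10), every fixed $X$ satisfies $\mathbb E\|\hat A^TS^TSX\|_F^2\le2\|X\|_F^2$. The analogous bound holds for $\hat B=BH^{-1/2}$ and $S'$. Since $S$ and $S'$ are independent, the matrix $\hat A^TS^TSES'^TS'\hat B$ has mean $G^{-1/2}KH^{-1/2}$ and expected squared Frobenius norm at most $4\nu$. Averaging over the $h$ pairs gives

$$\mathbb E\|G^{-1/2}(\tilde K-K)H^{-1/2}\|_F^2\le4\nu/h\le0.01\,\epsilon^2\nu .$$

Markov's inequality and a union bound finish the proof. ∎

### A.9 Proof of Lemma 8

We combine the polynomial method with a counting argument in the spirit of Farhi et al. (1999). Suppose that the algorithm makes $T\le Nb/128$ queries. The probability that it outputs a given $y\in\{\pm1\}^N$ is a multilinear polynomial in $x$ of degree at most $2T$ (Beals et al., 2001).

Let $x$ be uniform, and let $g_y(z)$ be the conditional expectation of this polynomial given $z$. A monomial has conditional expectation zero unless its variables form a union of whole blocks. Hence $g_y$ has degree at most $2T/b\le N/64$. Also, $g_y\ge0$ and $\sum_yg_y=1$.

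Let $v=\sum_{i\le N/64}\binom Ni$. The binary entropy of $1/64$ is less than $1/8$, so $v\le2^{N/8}$. Every Fourier coefficient of the nonnegative function $g_y$ has magnitude at most $\mathbb Eg_y$. Therefore $g_y(z)\le v\,\mathbb Eg_y$ for all $z$. Each $y$ is an acceptable answer for exactly $v$ vectors $z$. The average success probability is thus at most

$$2^{-N}\sum_yv\cdot v\,\mathbb Eg_y=2^{-N}v^2\le2^{-3N/4}<\frac23,$$

which is a contradiction. ∎
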